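# Testing Clustered Equal Predictive Ability in Large Panels: The Cost of Conditioning and How to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on the means of clusters estimated by Panel Kmeans when the number of units $N$ is large and their dependence is unknown. Existing tests condition on the estimated clusters. We prove that the power of every conditionally valid test obeys a bound that does not improve with $N$. If the ranking of the clusters is also conditioned on, and $N$ is large relative to the number of periods $T$, no such test detects differences of order $T^{-1/2}$. We then show that the loss is caused by conditioning. A bias correction gives simultaneous confidence sets for the full-sample clusters, under unrestricted cross-sectional dependence, serial dependence, non-normality and breaks, with no restriction on $N/T$. For clusters of size proportional to $N$, their radius is at most $\sqrt{\lambda/(NT)}+1/T$ up to logarithms, where $\lambda$ is the largest eigenvalue of the long-run covariance matrix. This is the rate available for predetermined clusters.

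## 1 Introduction

Tests of equal predictive ability (EPA) go back to Diebold and Mariano (1995) and Giacomini and White (2006). They were carried over to panels by Akgün et al. (2024) and Qu, Timmermann and Zhu (2024). A panel has two advantages over a single series. It can reveal groups of units for which one forecast is better. It can also detect small differences, because the mean of a large predetermined group of weakly dependent units has a standard error of order $(NT)^{-1/2}$. We ask whether both advantages can be had when the groups are found in the data used for testing.

Akgün, Pirotte, Urga and Yang (2025, APUY hereafter) test clustered EPA (C-EPA) after Panel Kmeans by conditioning on the selected clusters. They extend the selective tests of Gao, Bien and Witten (2024) and Chen and Witten (2023) to an unknown and unrestricted long-run covariance matrix $\Xi$. Their theory holds for fixed $N$ and along given sequences of means. They leave open the case $N\to\infty$, uniformity in the means, and the recovery of the power lost by conditioning.

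This paper determines, up to logarithms, the accuracy that is attainable in large panels, and shows that conditional tests cannot attain it. There are five results.

First, we give a finite-sample power bound for all conditionally valid tests, after any clustering of the time averages. It depends on the number $B<T$ of degrees of freedom available for $\Xi$, but not on $N$. For Kmeans, it rules out uniform detection of cluster means of smaller order than $(BT)^{-1/2}$.

Second, suppose that the selection outcome also records the ranking of the clusters and that $B(\log N)^2=o(N)$. Then the power of every conditionally valid test is asymptotically at most its level, at every configuration of means of order $T^{-1/2}$ that yields clusters of comparable size.

Third, and this is the main result, we construct confidence sets for the means of the clusters actually reported. They use neither sample splitting nor randomization. They hold uniformly in the means, for all $N$ and $T$ with $NT$ large, and for any choice of initializations and of the number of clusters. On the scale of standardized cluster sums, the selection bias can be of the order of the trace of $\Xi$. The correction reduces the cost of selection to the Frobenius norm of $\Xi$, plus a term $N/\sqrt T$. In the Gaussian case that term disappears and $B=2$ is enough.

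Fourth, neither term can be improved beyond logarithms. The Frobenius lower bound holds for every correlation matrix, even a known one.

Fifth, when a testing sample is set aside and $B=o(N)$, a Split Sample $t$ test has asymptotically the highest average power among conditionally valid tests.

Selective tests for clustering have been extended to structured dependence by González-Delgado et al. (2023), and to an unknown covariance across features by Chen and Gao (2026). Other costs of conditioning are known. Conditional intervals can have infinite expected length (Kivaranovic and Leeb, 2021; Hoff and Tokdar, 2025), and conditional procedures can be dominated by unconditional ones (Goeman and Solari, 2024). The obstacle found here is different: given the selection, a cluster mean is confounded with a very weak common factor.

The bias correction is a smoothed form of the identity of Stein (1981), and we do not claim the idea. For independent Gaussian observations and threshold rules, such corrections were studied by Greenshtein, Park and Ritov (2008). Chen, Lei, Sudijono, Sun and Xie (2025) obtain nearly parametric rates with a band-limited kernel and examine robustness to non-normality. What is new is the analysis under unknown and unrestricted dependence across units, the Frobenius rate with its lower bound, and a radius that adapts to a covariance matrix too large to be estimated.

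Section 2 describes the framework, and Section 3 states the assumptions and the key lemma. Section 4 bounds the power of conditional tests, and Section 5 presents the bias-corrected tests. Section 6 treats sample splitting and optimality, and Section 7 concludes. All proofs are in the supplement.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_q$ the $L^q$ norm of a random variable. The symbol $\preceq$ denotes the positive semidefinite order, $*$ convolution, and $\Phi$ the standard normal distribution function. We put $n=NT$, $\ell=\log n$ and $e_\omega(x)=\exp(\mathrm i\,\omega'x)$.

## 2 Setup and Preliminaries

### 2.1 Testing framework and hypotheses

Let $Z_{it}=\mu_{it}+V_{it}\in\mathbb R^P$, with $\mathbb EV_{it}=0$, be the loss differential of unit $i$ at time $t$ multiplied by $P$ testing functions. Dropping the index $i$ means stacking over units. Write $\mu_i=T^{-1}\sum_t\mu_{it}$ and
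$$X_i=\sqrt T\,\bar Z_i=\nu_i+z_i,\qquad \nu_i=\sqrt T\mu_i,\qquad \Xi=\operatorname{Var}(z).$$
The $P\times P$ blocks of $\Xi$ are $\Xi_{ij}$. For a nonempty set of units $\mathcal C$, let $\theta(\mathcal C)$ and $\hat\theta(\mathcal C)$ be the averages over $\mathcal C$ of $\mu_i$ and $\bar Z_i$.

The selection outcome $\hat s$ is a partition of the units, with or without labels, into at most $\bar K$ clusters. The numbers $P$ and $\bar K$ are fixed. The C-EPA hypothesis for a partition $s$ is
$$\mathcal H_0(s):\quad\theta(\mathcal C)=0\ \text{ for every cluster }\mathcal C\text{ of }s.$$
Equivalently $\Pi_s\nu=0$, where $\Pi_s$ is the orthogonal projection on vectors that are constant within clusters.

**Definition 1.** A test $\varphi\in[0,1]$ has *conditional level* $\alpha$ if
$$\mathbb E[(\varphi-\alpha)\mathbf 1\{\hat s=s\}]\le0$$
for every $s$ and every law in the model that satisfies $\mathcal H_0(s)$. It has *unconditional level* $\alpha$ if $\mathbb E[\varphi\,\mathbf 1\{\mathcal H_0(\hat s)\text{ holds}\}]\le\alpha$ for every law in the model.

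The first notion is the exact form of Definition 1 of APUY. The second is the guarantee they prove for their merged C-EPA test. Hypotheses of pairwise equality, of homogeneity, or about a single cluster are implied by $\mathcal H_0(s)$. Our power bounds therefore apply to tests of those hypotheses as well.

### 2.2 The Gaussian experiment

In the *Gaussian experiment* we observe independent
$$X\sim\mathcal N(\nu,\Xi),\qquad\Lambda_1,\dots,\Lambda_B\sim\mathcal N(0,\Xi),\tag{1}$$
together with an independent randomizer $U$, such as the initializations. The mean $\nu$ and the positive definite matrix $\Xi$ are unknown. The $\Lambda_b$ are the cosine transforms from which APUY estimate $\Xi$. If the vectors $Z_t$ are i.i.d. Gaussian, (1) holds exactly, and with $B=T-1$ it is an orthogonal transformation of the whole sample.

In this experiment, a *selection rule* computes at most $\bar K$ candidate partitions from $(X,U)$ and chooses one of them using all the data. Panel Kmeans with multiple initializations and an information criterion is an example. A *fixed-$K$ rule* is a function of $(X,U)$ with exactly $K$ clusters.

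### 2.3 Panel Kmeans and the bias correction

A nonempty set $\mathcal C$ is a *polyhedral cluster with cell $A$* if $A\subset\mathbb R^P$ is an intersection of at most $\bar K$ closed half-spaces and
$$\{i:X_i\in\operatorname{int}A\}\subset\mathcal C\subset\{i:X_i\in A\}.$$
Panel Kmeans is Lloyd's algorithm applied to the time averages, so at convergence each unit belongs to a nearest center. With distinct centers, its clusters are polyhedral and their cells are the Voronoi cells. Groups formed by sorting on quantiles are polyhedral too.

Fix a real Schwartz function $\kappa$ on $\mathbb R^P$ whose Fourier transform $\chi$ is even, equals one for $\|\omega\|\le1$, and vanishes for $\|\omega\|\ge2$. Put $L=\ell^2$ and $\kappa_L(x)=L^P\kappa(Lx)$. Given estimates $\widehat\Xi_{ii}$ of the diagonal blocks, define
$$\tilde\theta(\mathcal C)=\hat\theta(\mathcal C)-\frac1{|\mathcal C|\sqrt T}\sum_{i=1}^N\widehat\Xi_{ii}\,\nabla(\mathbf 1_A*\kappa_L)(X_i).\tag{2}$$
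For $P=1$ and $A=[c,c']$, the gradient equals $\kappa_L(X_i-c)-\kappa_L(X_i-c')$. The correction is then a weighted count of the units near the two boundaries. It involves no covariance between different units.

## 3 Assumptions and a Useful Lemma

Fix constants $C_0\ge1$ and $\gamma>0$. The following conditions hold for all $i$ and $t$.

**Assumption G1.** $\|\mu_{it}\|\le C_0$ and $\sum_t\|\mu_{i,t+1}-\mu_{it}\|\le C_0$.

**Assumption G2.** (a) $\mathbb E\exp(\|V_{it}\|^\gamma/C_0)\le C_0$. (b) There are independent random elements $\varepsilon_t$, $t\in\mathbb Z$, such that for all $m\ge0$,
$$\|V_{it}-\mathbb E(V_{it}\mid\varepsilon_{t-m},\dots,\varepsilon_t)\|_2\le C_0e^{-m/C_0}.$$

**Assumption G3.** $\Xi_{ii}\succeq I_P/C_0$ and $\operatorname{Var}(V_t)\preceq C_0\Xi$.

Assumption G1 permits breaks and drifts at unit-specific dates. It requires neither a group structure nor separation. Assumption G2 restricts each series separately. The innovations $\varepsilon_t$ are shared by all units and may have any dimension, and stationarity is not needed. Assumption G3 excludes degenerate units and over-differenced combinations of units. The matrix $\Xi$ may be singular and may contain any number of factors of any strength.

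We write $\xi\prec\zeta$ if there is an exponent $a$, depending only on $(\gamma,P,\bar K)$, such that for every $k>0$,
$$\Pr(\|\xi\|\le\ell^a\zeta)\ge1-n^{-k}\quad\text{for all }n\ge n_0.$$
Here $n_0$ depends only on $k$, $C_0$, $\gamma$, $P$, $\bar K$ and $\kappa$. Such a bound is *uniform* over a family if the inequalities hold simultaneously with this probability. Define
$$\sigma(\mathcal C)^2=\sum_{i,j\in\mathcal C}\operatorname{tr}\Xi_{ij},\qquad F=\|\Xi\|_F+\frac N{\sqrt T}.$$
Thus $\sigma(\mathcal C)/(|\mathcal C|\sqrt T)$ is the standard error that would apply if $\mathcal C$ were predetermined.

**Lemma 1.** Let Assumptions G1–G3 hold, and suppose that
$$\max_i\|\widehat\Xi_{ii}\|\prec1,\qquad\sup_{\|\omega\|\le2L}\Big\|\sum_i(\widehat\Xi_{ii}-\Xi_{ii})e_\omega(X_i)\Big\|\prec F.\tag{3}$$
Then, uniformly over all polyhedral clusters and their cells,
$$\tilde\theta(\mathcal C)-\theta(\mathcal C)\prec\frac{\sigma(\mathcal C)+F}{|\mathcal C|\sqrt T}.$$

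The proof expands $\mathbf 1_A$ in exponentials. At low frequencies, the corrected error is a linear statistic plus a remainder governed by squared covariances. At high frequencies, only appreciably correlated pairs of units matter, and $\|\Xi\|_F^2$ bounds their number up to logarithms.

## 4 Conditional Tests of C-EPA with Unknown Clusters

### 4.1 A power bound for every selection rule

Fix a positive definite $\Xi_0$ and $\tau>0$. The *average power* of a test is $\mathbb E\varphi$ when $\Xi=\Xi_0$ and $\nu\sim\mathcal N(0,\tau\Xi_0)$.

**Theorem 2.** In the Gaussian experiment, let $\varphi$ have conditional level $\alpha$. The following hold for every $N$ and $\Xi_0$.

(a) For any selection rule, the average power is at most $\alpha+\tau\sqrt{\bar K^3PB}$.

(b) For any fixed-$K$ rule, it is at most $\Pr\{\chi^2_{BKP}\le(1+\tau)q_\alpha\}$, where $q_\alpha$ is the lower $\alpha$ quantile of $\chi^2_{BKP}$.

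With $\Xi_0=I$ and $N^{-1/2}\le\tau\le1$, the true means of the Kmeans clusters are of order $\tau/\sqrt T$. Part (a) shows that they go undetected if they are $o((BT)^{-1/2})$, however many units are observed. For $K=2$, $P=1$, $B=14$, $\tau=1/4$ and $\alpha=0.05$, the bound in part (b) is about $0.18$.

**Remark 1.** The proof uses only null covariance matrices between $\Xi_0$ and $(1+\tau)\Xi_0$. The selection has the same distribution under the null mixtures as under the alternative when the rule is a fixed-$K$ rule. Any modification of a test that exceeds the bound, for instance by shrinking the covariance estimate, must lose conditional validity at one of these nearby matrices. If the conditional level is $\alpha+o(1)$ uniformly, the theorem applies with that level. There is no conflict with the results of APUY, in which $N$ is fixed and $B\to\infty$.

### 4.2 Conditioning on the ranking of the clusters

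Applications report which cluster has the larger mean. For $P=1$ and $K=2$, the truncated $\chi$ tests condition on this ranking, because they condition on the direction of the tested difference. The ranking makes the loss much larger.

**Theorem 3.** Consider the Gaussian experiment with $P=1$. Suppose that every candidate partition is a fixed point of Lloyd's algorithm with at least two clusters, labeled in increasing order of their centers. Let $\varphi$ have conditional level $\alpha$ given the labeled partition, and let $N\to\infty$ with $B(\log N)^2/N\to0$.

Take any sequence of alternatives with $\Xi=I$ and $\max_i|\nu_i|=O(1)$. Suppose that, for some $\epsilon>0$, every selected cluster has at least $\epsilon N$ units with probability tending to one. Then
$$\limsup_{N\to\infty}\mathbb E\varphi\le\alpha.$$

The theorem covers two groups of independent units whose means lie any fixed number of unit-level standard errors apart. Taking $B=T-1$, it applies to every test based on the complete Gaussian panel when $T(\log N)^2=o(N)$.

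## 5 Bias-Corrected Tests of C-EPA with Unknown Clusters

### 5.1 The main result

Divide time into consecutive blocks of length $m=\lceil\ell^2\rceil$. Let $Y_b$ be $T^{-1/2}$ times the sum of $Z_t$ over block $b$. Whenever block $b+3$ is complete, put $D_b=(Y_b-Y_{b+3})/\sqrt2$, and define
$$\widehat\Xi=\sum_{|b-b'|\le1}D_bD_{b'}',\qquad\hat\sigma(\mathcal C)^2=\sum_b\Big\|\sum_{i\in\mathcal C}D_{b,i}\Big\|^2.$$
Differencing block sums, as in Wu and Zhao (2007), removes slowly varying means. Use these $\widehat\Xi_{ii}$ in (2), and let
$$\hat r(\mathcal C)=\frac{\ell^{a}}{|\mathcal C|\sqrt T}\Big\{\hat\sigma(\mathcal C)+\|\widehat\Xi\|_F+\frac N{\sqrt T}\Big\}.$$

**Theorem 4.** There is an exponent $a$, depending only on $(\gamma,P,\bar K)$, such that the following hold under Assumptions G1–G3.

(a) For all $N$ and $T$ with $NT\ge n_0$,
$$\Pr\big\{\|\tilde\theta(\mathcal C)-\theta(\mathcal C)\|\le\hat r(\mathcal C)\text{ for all polyhedral clusters and cells}\big\}\ge1-\frac1{NT}.$$

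(b) Uniformly over these clusters,
$$\hat r(\mathcal C)\prec\frac1{|\mathcal C|\sqrt T}\Big\{\sigma(\mathcal C)+\|\Xi\|_F+\frac N{\sqrt T}\Big\}.$$

The *bias-corrected test* rejects C-EPA if $\|\tilde\theta(\mathcal C)\|>\hat r(\mathcal C)$ for some selected cluster. By part (a), it has unconditional level $\alpha$ for large $NT$, uniformly over the model. On the same event it identifies every cluster with $\|\theta(\mathcal C)\|>2\hat r(\mathcal C)$, and all pairwise comparisons are valid. Since coverage is simultaneous, the researcher may try any number of initializations and choose the number of clusters in any way.

For part (b), put $\lambda=\|\Xi\|$. Both $\sigma(\mathcal C)$ and $\|\Xi\|_F$ are $O(\sqrt{N\lambda})$. Hence, for clusters of size proportional to $N$,
$$\hat r(\mathcal C)\prec\sqrt{\frac\lambda{NT}}+\frac1T.$$
By comparison, the uncorrected mean has a bias of order $T^{-1/2}$ when the clusters overlap.

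**Remark 2.** We have not optimized the exponent $a$. Any factor that grows faster than every power of $\ell$ may replace $\ell^a$ in part (a). The theorem establishes validity and rates, and the resulting sets are conservative.

### 5.2 A fixed number of cosine transforms

In the Gaussian experiment, set $n=N^3$ in the definitions of $\ell$, $L$ and $\prec$. Use the orthonormal series estimator $\widehat\Xi_{ii}=B^{-1}\sum_b\Lambda_{b,i}\Lambda_{b,i}'$ in (2), and let
$$\hat\sigma(\mathcal C)^2=\frac1B\sum_b\Big\|\sum_{i\in\mathcal C}\Lambda_{b,i}\Big\|^2,\qquad\hat r(\mathcal C)=\frac{\ell^a\{\hat\sigma(\mathcal C)+|\Lambda_1'\Lambda_2|\}}{|\mathcal C|\sqrt T}.$$

**Theorem 5.** Let $B\ge2$, and consider any selection rule with polyhedral clusters. For a suitable exponent $a$, the following hold uniformly over all $(\nu,\Xi)$ with $\max_i\|\nu_i\|\le N$ and $I_P/C_0\preceq\Xi_{ii}\preceq C_0I_P$.

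(a) With probability tending to one as $N\to\infty$, $\|\tilde\theta(\mathcal C)-\theta(\mathcal C)\|\le\hat r(\mathcal C)$ for every selected cluster.

(b) For every selected cluster, $\hat r(\mathcal C)\prec\{\sigma(\mathcal C)+\|\Xi\|_F\}/(|\mathcal C|\sqrt T)$.

Theorems 2 and 5 separate the two parts of Definition 1 within a single experiment.

**Corollary 6.** Let $\hat s$ minimize the Kmeans criterion for a fixed $K\ge2$, and let $\Xi_0=I$ and $B\ge2$. Suppose that $\tau\sqrt B\to0$ and $\tau\ge N^{-1/2+\epsilon}$ for some $\epsilon>0$. Then every test of conditional level $\alpha$ has limiting average power at most $\alpha$. The bias-corrected test has average power tending to one.

## 6 Extensions

### 6.1 Optimality of sample splitting

Suppose that $X$ comes from a training sample, and that a testing sample $w$ times as long supplies an independent $H\sim\mathcal N(\sqrt w\,\nu,\Xi)$. Fithian, Sun and Taylor (2014) show that conditional tests which reuse the training data usually improve on sample splitting. With unknown dependence in a large panel, the improvement vanishes.

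**Proposition 7.** Consider a fixed-$K$ rule, $\Xi_0=I$ and $\tau=h/\sqrt N$, with $h,w>0$ fixed. Let $B\to\infty$ and $B/N\to0$. Suppose that $\|\Pi_{\hat s}X\|/\sqrt N\to\rho>0$ in probability under this alternative. Then every test based on $(X,H,\Lambda,U)$ with conditional level $\alpha$ has limiting average power at most
$$\Phi\{h\rho\sqrt w+\Phi^{-1}(\alpha)\}.$$
The bound is attained by the test that compares
$$\frac{X'\Pi_{\hat s}H}{\{B^{-1}\sum_b(X'\Pi_{\hat s}\Lambda_b)^2\}^{1/2}}$$
with the upper $\alpha$ quantile of $t_B$. This test has conditional level $\alpha$ for every $\Xi$.

### 6.2 Optimality of the radius

The first term in Theorem 4(b) is the ordinary standard error. We now turn to the other two. Let $P=1$ and $S(c)=\sum_{i:X_i\ge c}\nu_i$. A *valid band* is a family of intervals $I(c)$ that contain $S(c)$ for all $c\in\mathbb R$ simultaneously, with probability at least $1-\alpha$. Its *width* is the supremum of their lengths.

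**Proposition 8.** Fix $\eta\in(0,1)$.

(a) There is $c_\eta>0$ such that the following holds for all large $N$ and every positive definite correlation matrix $\Xi$. Suppose that a band is valid in the Gaussian experiment for that $\Xi$ and all $\nu$ with $\max_i|\nu_i|\le3\sqrt{\log N}$. Then at $\nu=0$ its width is at least $c_\eta\|\Xi\|_F/\sqrt{\log N}$, with probability at least $1-2\alpha-\eta$.

(b) Suppose that a band is valid under Assumptions G1–G3 with $\gamma=1$ and $C_0=4$. When the $Z_{it}$ are i.i.d. standard normal, its width is at least $\eta N/\sqrt T$, with probability at least $1-2\alpha-\eta$.

Part (b) uses a rare common shock, in the manner of Bahadur and Savage (1956). The same argument applies to predetermined clusters, so the term $1/T$ in the radius is not a cost of selection.

## 7 Conclusions

Under unknown cross-sectional dependence, conditional validity puts a ceiling on power that additional units cannot raise. Under the unconditional guarantee, the means of the reported Kmeans clusters can be estimated and tested at the rate for predetermined clusters, up to logarithms. We have not determined the sharp logarithmic factor or given a calibration with asymptotically exact coverage. Such a calibration is needed before the method can be recommended for panels of moderate size.

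---

# Supplement

## S.1 Conventions and Auxiliary Inequalities

The letters $C$ and $c$ denote positive constants. For deterministic quantities, including positive semidefinite matrices, $u\lesssim v$ means $u\le\ell^av$ for large $n$, with $a$ as in the definition of $\prec$. A quantity is *negligible* if it is smaller than every power of $1/n$.

Put $p=\lceil\ell\rceil$. By Markov's inequality, $\|\xi\|_{2p}\lesssim\zeta$ implies $\xi\prec\zeta$. The relation $\prec$ survives union bounds over polynomially many events. It therefore extends from a grid to a parameter set of bounded dimension whenever the diameter and the Lipschitz constant are polynomial in $n$. We call this the grid argument.

We use three known inequalities.

**(I1)** (Boucheron et al., 2005, Theorem 2.) Let $Q$ be a real function of independent elements, and let $Q^{(b)}$ be its value when the $b$th element is replaced by an independent copy. For $q\ge2$,
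$$\|Q-\mathbb EQ\|_q\le C\sqrt q\,\Big\|\Big\{\sum_b(Q-Q^{(b)})^2\Big\}^{1/2}\Big\|_q.$$

**(I2)** Let $W_b$ be independent positive semidefinite $d\times d$ matrices with $\|W_b\|\le\varrho$, and let $\bar W=\sum_b\mathbb EW_b$. For $t>0$, with probability at least $1-2de^{-t/10}$,
$$\tfrac12(\bar W-\varrho tI)\preceq\sum_bW_b\preceq\tfrac12(3\bar W+\varrho tI).$$
To obtain this, apply the matrix Bernstein inequality (Tropp, 2012) after conjugating by $(\bar W+\varrho tI)^{-1/2}$. Both the norm bound and the variance parameter are then at most $1/t$.

**(I3)** If $Q\ne0$ is a polynomial of degree at most two in Gaussian variables, then $\|Q\|_q\le q\|Q\|_2$ for $q\ge2$, by hypercontractivity. Moreover, $\Pr(|Q|\le t\|Q\|_2)\le C\sqrt t$ (Carbery and Wright, 2001).

## S.2 Proofs of the Results in the Main Text

### Proof of Lemma 1

For $y\in\mathbb R^{NP}$, let $\|y\|_\Xi^2=y'\Xi y$. For $x\in\mathbb C^N$, let $\sigma(x)^2=\mathbb E\|\sum_ix_iz_i\|^2$, with $x$ held fixed in the expectation. Both are seminorms, and $\sigma(\mathcal C)=\sigma(\mathbf 1_{\mathcal C})$. Assumption G2 makes the autocovariances of each series decay geometrically, so $\|\Xi_{ii}\|\le C$. Each seminorm is therefore at most $C$ times the sum of the moduli of the coordinates. Put $\Gamma=\Xi+(N/T)I$.

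**Step 1: Reduction to bounded blocks.** Replace $V_{it}$ by the centered version of
$$\mathbb E[V_{it}\mathbf 1\{\|V_{it}\|\le\ell^{2/\gamma}\}\mid\varepsilon_{t-m},\dots,\varepsilon_t],\qquad m=\lceil\ell^2\rceil.$$
By G2, the $L^2$ error is at most $Ce^{-c\ell^2}$. This changes $\Xi$ negligibly, and likewise the quantities in (S.1) and (S.6)–(S.8) below, outside an event of negligible probability. Step 5 uses only those four bounds, so Steps 1–4 may work with the modified variables.

Let $\eta_b$ collect the innovations in the $b$th block of $m$ periods. Then $z=\sum_b\xi_b$, where $\xi_b$ is a centered function of $(\eta_{b-1},\eta_b)$. By construction and G3,
$$\|\xi_{b,i}\|\le\delta:=2m\ell^{2/\gamma}/\sqrt T,\qquad\operatorname{Var}(\xi_b)\lesssim\Gamma/T.$$

Treat even and odd blocks separately. Hoeffding's inequality gives $\|\zeta\|_{8p}\lesssim1$ for $\zeta=1+\max_i\|z_i\|$. Together with Bernstein's inequality, this yields
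$$\zeta\prec1,\qquad\sum_ix_iz_i\prec\sigma(x)+N/\sqrt T\quad\text{for each fixed }x\in[0,1]^N.\tag{S.1}$$

Let $\Delta_b=z-z^{(b)}$ be the change in $z$ when $\eta_b$ is resampled. Then $\|\Delta_{b,i}\|\le4\delta$ and $\mathbb E\Delta_b\Delta_b'\lesssim\Gamma/T$. Within each residue class of $b$ modulo 3, the $\Delta_b$ are independent. By (I2),
$$\sum_b\Delta_b\Delta_b'\preceq\Theta\,\Gamma,\qquad\text{where }\Theta\ge1\text{ and }\|\Theta\|_{8p}\lesssim1.\tag{S.2}$$

**Step 2: Smooth additive statistics.** We apply (I1) twice, in the spirit of second-order Poincaré inequalities (Chatterjee, 2009).

Let $y_i:\mathbb R^P\to\mathbb R^P$, and suppose that these functions and their first two derivatives are $\lesssim1+\|\cdot\|$. Put $\mathcal Y=(y_i(z_i))_i$. Taylor's formula gives
$$\mathcal Y-\mathcal Y^{(b)}=J\Delta_b+R_b,$$
where $J$ is block diagonal and does not depend on $b$. Up to powers of $\ell$, we have $\|J\|\le\zeta$ and $\|R_{b,i}\|\le\zeta/T$. Also,
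$$\operatorname{tr}(J'\Xi J\Gamma)\le\|J\|^2\{\|\Xi\|_F^2+(N/T)\operatorname{tr}\Xi\}\le C\|J\|^2F^2.$$
By (S.2), $\sum_b\|\mathcal Y-\mathcal Y^{(b)}\|_\Xi^2\le\ell^a\Theta\zeta^2F^2$.

Applying (I1) with $q=2$ to the coordinates of $\Xi^{1/2}\mathcal Y$ bounds the mean of $\|\mathcal Y-\mathbb E\mathcal Y\|_\Xi$. Applying it with $q=4p$ to this seminorm bounds the deviation from the mean. Hence
$$\big\|\,\|\mathcal Y-\mathbb E\mathcal Y\|_\Xi\,\big\|_{4p}\lesssim F.\tag{S.3}$$

Next, let $g_i:\mathbb R^P\to\mathbb R$ have first three derivatives $\lesssim1+\|\cdot\|$. Take $y_i=\nabla g_i$ and
$$Q=\sum_i\{g_i(z_i)-\mathbb Eg_i(z_i)-\mathbb E[\nabla g_i(z_i)]'z_i\}.$$
Then $Q-Q^{(b)}=(\mathcal Y-\mathbb E\mathcal Y)'\Delta_b+O(\ell^a\zeta N/T)$. By (S.2),
$$\sum_b(Q-Q^{(b)})^2\le\ell^a\Theta\{\|\mathcal Y-\mathbb E\mathcal Y\|_\Xi^2+\zeta^2N^2/T\}.$$
Now (I1), (S.3) and Hölder's inequality give
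$$Q\prec F.\tag{S.4}$$

**Step 3: High frequencies.** We first bound a characteristic function. Let $S=\sum_bs_b$, where $s_b$ is a real function of $(\eta_{b-1},\eta_b)$ with $|s_b|\le1/2$. We claim that
$$|\mathbb Ee^{\mathrm iS}|\le e^{-\operatorname{Var}(S)/16}.$$

The Efron–Stein inequality for the two groups of even and odd $\eta_b$ shows that, for the $\sigma$-field $\mathcal G$ generated by one of the groups, $\mathbb E\operatorname{Var}(S\mid\mathcal G)\ge\operatorname{Var}(S)/2$. Given $\mathcal G$, the nonconstant part of $S$ is a sum of independent terms $s_b+s_{b+1}$. These are bounded by one and have conditional variances $v_b\le1$. Since $\cos x\le1-x^2/3$ on $[-2,2]$,
$$|\mathbb E(e^{\mathrm iS}\mid\mathcal G)|\le\exp\Big(-\sum_bv_b/3\Big).$$
Each $v_b$ depends only on $(\eta_{b-1},\eta_{b+1})$. The $v_b$ thus form two subsequences of independent variables. Keep the one with the larger expected sum and use $\mathbb Ee^{-v_b/3}\le e^{-\mathbb Ev_b/4}$. This proves the claim.

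Put $\Omega=1/(8p\delta)$, so that $1/\Omega\lesssim T^{-1/2}$. We show that for $L/2\le\|\omega\|\le2\Omega$ and fixed complex weights with $|w_i|\le1$,
$$\Big\|\sum_iw_ie_\omega(z_i)\Big\|_{2p}\lesssim\|\Xi\|_F.\tag{S.5}$$
The $2p$th moment is at most the sum, over tuples $(i_1,\dots,i_{2p})$, of $|\mathbb Ee^{\mathrm iS}|$ with $S=\sum_k\pm\omega'z_{i_k}$. By the choice of $\Omega$, the claim applies to each such $S$. Write $i\sim j$ if $\|\Xi_{ij}\|>1/(4C_0p)$. In particular, $i\sim i$.

Suppose that some position $k$ is isolated, meaning that $i_k\not\sim i_{k'}$ for all $k'\ne k$. Then G3 gives $|\operatorname{Cov}(S,\omega'z_{i_k})|\ge\|\omega\|^2/(2C_0)$. By Cauchy–Schwarz, $\operatorname{Var}(S)\ge cL^2$. All such tuples together contribute at most $N^{2p}e^{-c\ell^4}\le1$.

To count the remaining tuples, let $d_i=|\{j:j\sim i\}|$. We have $\sum_id_i\lesssim\|\Xi\|_F^2$. We also have $\max_id_i\lesssim\|\Xi\|_F$, because
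$$\sum_j\|\Xi_{ij}\|_F^2=\operatorname{tr}(\Xi^2)_{ii}\le\|\Xi\|\operatorname{tr}\Xi_{ii}\le C\|\Xi\|_F.$$
Choose $D\lesssim\|\Xi\|_F$ with $\max_id_i\le D$ and $\sum_id_i\le D^2$.

A graph on the $2p$ positions with no isolated vertex has a spanning forest of stars, each with at least two vertices; any minimal edge cover is one. There are at most $(2p)^{2p}$ such forests. A star with $k$ vertices can be filled with units in $\sum_id_i^{k-1}\le D^k$ ways. So at most $(2pD)^{2p}$ tuples remain, which proves (S.5).

**Step 4: All frequencies.** We prove that, uniformly over $\|\omega\|\le\Omega$,
$$\sum_i\big[\{z_i-\mathrm i\chi(\omega/L)\Xi_{ii}\omega\}e_\omega(X_i)-z_i\,\mathbb Ee_\omega(X_i)\big]\prec F,\tag{S.6}$$
$$\sigma\big((e_\omega(X_i)-\mathbb Ee_\omega(X_i))_i\big)\prec F,\tag{S.7}$$
$$\mathbf 1\{\|\omega\|\ge L\}\sum_ie_\omega(X_i)\prec F.\tag{S.8}$$
By the grid argument we may fix $\omega$. The bound (S.8) is (S.5) with $w_i=e_\omega(\nu_i)$.

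*The case $\|\omega\|\le L$.* Here (S.7) follows from (S.3), applied to real and imaginary parts in each coordinate. For (S.6), put $g_i(y)=(y-\mathrm i\Xi_{ii}\omega)e_\omega(\nu_i+y)$.

We first show that $\|\mathbb Eg_i(z_i)\|\lesssim T^{-1/2}$. Let $u_b$ and $u_b^+$ be the sums of $\xi_{b',i}$ over $|b'-b|\le1$ and $|b'-b|\le2$, respectively. Then $\xi_{b,i}$ is independent of $X_i-u_b$, and $(\xi_{b,i},u_b)$ is independent of $X_i-u_b^+$. Therefore
$$\begin{aligned}\mathbb E\xi_{b,i}e_\omega(X_i)&=\mathbb E\xi_{b,i}\{e_\omega(X_i)-e_\omega(X_i-u_b)\}\\&=\mathrm i\,\mathbb E[\xi_{b,i}u_b'\omega\,e_\omega(X_i-u_b^+)]+O(L^2\delta^3)\\&=\mathrm i\,\mathbb E[\xi_{b,i}u_b']\,\omega\,\mathbb Ee_\omega(X_i)+O(L^2\delta^3).\end{aligned}$$
Summing over $b$ gives the stated bound.

The Jacobian of $g_i$ at $z_i$ is $e_\omega(X_i)I_P+\mathrm ig_i(z_i)\omega'$. Its expectation is thus within $\lesssim T^{-1/2}$ of $\mathbb Ee_\omega(X_i)I_P$. Applying (S.4) to each real component of $g_i$ gives (S.6).

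*The case $L<\|\omega\|\le\Omega$.* By Step 3, $\mathbb Ee_\omega(X_i)$ is negligible. For (S.7), write $\sigma(x)^2=\mathbb E_G\|\sum_ix_iG_i\|^2$ with an independent $G\sim\mathcal N(0,\Xi)$. Use Jensen's inequality, apply (S.5) conditionally on $G$, and note that $\|\max_i\|G_i\|\|_{2p}\lesssim1$.

In (S.6), the term containing $\chi$ vanishes unless $\|\omega\|\le2L$, and is then covered by (S.5). It remains to bound $\sum_iz_ie_\omega(X_i)$.

Choose $R$ with $\ell^2\le R\lesssim1$ such that $\zeta\le R/2$ outside an event of negligible probability. For $|t|\le R/2$ we have $t=R\arcsin\{\sin(t/R)\}$. Truncate the power series of $\arcsin$ at degree $\ell^2$. Up to a negligible error, this writes $t$ as a combination of exponentials $e^{\mathrm ist}$ with $|s|\le1$, whose coefficients have moduli summing to at most $\pi R/2$. Substitute this for each coordinate of $z_i$ and apply (S.5) at the shifted frequencies. This completes the proof of (S.6).

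**Step 5: From exponentials to polyhedra.** Put $\psi(t)=(1+\Omega|t|)^{-2}$ and $\operatorname{sinc}x=\sin(x)/x$. The function $\operatorname{sinc}^2(t/2)+\operatorname{sinc}^2\{(t+\pi)/2\}$ is at least $c(1+|t|)^{-2}$. Its Fourier transform is bounded and supported in $[-1,1]$. By (S.8), uniformly over unit vectors $u$ and real $t_0$,
$$\sum_i\psi(u'X_i-t_0)\le\frac C\Omega\int_{-\Omega}^{\Omega}\Big|\sum_ie_{su}(X_i)\Big|\,ds\prec\frac{NL}\Omega+F\prec F.\tag{S.9}$$

We may assume that $\max_i\|X_i\|\le n$. Replace each half-space $\{u_j'x\ge t_j\}$ defining $A$ by the slab $\{u_j'x\in I_j\}$, where $\|u_j\|=1$ and $I_j=[t_j,\infty)\cap[-2n,2n]$. This does not change $A$ inside the ball of radius $2n$. Since $\kappa$ is a Schwartz function, it changes each gradient in (2) by $O(1/n)$.

Take a fixed Schwartz probability density whose Fourier transform is supported in $[-1/\bar K,1/\bar K]$, and let $k_\Omega$ be its rescaling to width $1/\Omega$. Define
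$$f(x)=\prod_j(\mathbf 1_{I_j}*k_\Omega)(u_j'x)\in[0,1].$$
The Fourier transform of each univariate factor has $L^1$ norm at most $C\int_{-\Omega}^\Omega\min(n,1/|s|)\,ds\le C\ell$. Hence $f=\int e_\omega\,d\mathfrak m(\omega)$ for a complex measure $\mathfrak m$ supported in $\|\omega\|\le\Omega$, with total variation at most $(C\ell)^{\bar K}$.

Put $x_i=\mathbb Ef(X_i)$, with $f$ held fixed. We have $\nabla(e_\omega*\kappa_L)=\mathrm i\omega\chi(\omega/L)e_\omega$. Integrate (S.6) and (S.7) against $\mathfrak m$ and use (3). Uniformly in $A$,
$$\sum_i\{z_if(X_i)-\widehat\Xi_{ii}\nabla(f*\kappa_L)(X_i)-x_iz_i\}\prec F,\qquad\sigma\big((f(X_i)-x_i)_i\big)\prec F.$$

We now remove the smoothing. The difference $|f-\mathbf 1_A|$ is bounded by $C$ times a sum of at most $2\bar K$ functions of the form $\psi(u'\cdot-t_0)$. The same bound holds for $|f(X_i)-\mathbf 1\{i\in\mathcal C\}|$, including units on the boundary. By (S.9),
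$$\sum_i|f(X_i)-\mathbf 1\{i\in\mathcal C\}|\prec F.$$
The integral of $\|\nabla\kappa_L\|$ over any hyperplane is at most $CL^2$, and $\int\psi=2/\Omega$. Therefore
$$\|\nabla\{(f-\mathbf 1_A)*\kappa_L\}\|\le CL^2/\Omega\lesssim T^{-1/2}.$$
Combining these bounds with $\zeta\prec1$ and (3), we obtain, uniformly,
$$|\mathcal C|\sqrt T\{\tilde\theta(\mathcal C)-\theta(\mathcal C)\}-\sum_ix_iz_i\prec F,\qquad\sigma(x-\mathbf 1_{\mathcal C})\prec F.$$

Finally, $x$ is a deterministic function of the $u_j$ and the endpoints of the $I_j$, with a polynomial Lipschitz constant. By the grid argument, (S.1) holds uniformly over these $x$. Thus $\sum_ix_iz_i\prec\sigma(\mathcal C)+F$, which proves the lemma. ∎

### Proof of Theorem 2

We use a conditional version of the usual least favorable mixture bound (see Elliott, Müller and Watson, 2015). Let $\mathsf P$ be a law for the data. For each $s$, let $W_s$ be the density with respect to $\mathsf P$ of a nonnegative combination of laws satisfying $\mathcal H_0(s)$. Put $W=W_{\hat s}$. Summing the inequalities of Definition 1 over $s$ gives $\mathbb E_{\mathsf P}[(\varphi-\alpha)W]\le0$. Therefore
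$$\mathbb E_{\mathsf P}\varphi\le\alpha+\mathbb E_{\mathsf P}|W-1|.\tag{S.10}$$

Multiplying all observations by $\Xi_0^{-1/2}$ reduces the theorem to $\Xi_0=I$. The hypothesis $\mathcal H_0(s)$ is then given by another orthogonal projection of the same rank, which we still call $\Pi_s$.

Let $\mathsf P$ be the alternative with $\nu$ integrated out. Let $\mathsf Q_s$ be the mixture of null laws given by
$$\Xi=I+\tau\Pi_s,\qquad\nu\sim\mathcal N\{0,\tau(I-\Pi_s)\}.$$
Under both $\mathsf P$ and $\mathsf Q_s$, the vector $X$ is $\mathcal N\{0,(1+\tau)I\}$ and is independent of $(\Lambda,U)$. The two laws differ only in the variance of the $\Pi_s\Lambda_b$. Thus $W_s=d\mathsf Q_s/d\mathsf P$ is a function of $\Lambda$ alone.

For part (a), the Kullback–Leibler divergence of $\mathsf Q_s$ from $\mathsf P$ is
$$\tfrac12B\operatorname{rank}(\Pi_s)\{\tau-\log(1+\tau)\}\le B\bar KP\tau^2/4.$$
Pinsker's inequality gives $\mathbb E_{\mathsf P}|W_s-1|\le\tau\sqrt{B\bar KP}$. There are at most $\bar K$ candidates, and they are independent of $\Lambda$. Bound $|W-1|$ by the sum of $|W_s-1|$ over the candidates and apply (S.10).

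For part (b), $\hat s$ is independent of $\Lambda$. Hence $d\mathsf Q=W\,d\mathsf P$ defines a probability measure, and $\mathbb E_{\mathsf Q}\varphi\le\alpha$. The density $W$ is an increasing function of $\sum_b\|\Pi_{\hat s}\Lambda_b\|^2$. This statistic is $\chi^2_{BKP}$ under $\mathsf P$ and $(1+\tau)\chi^2_{BKP}$ under $\mathsf Q$. The Neyman–Pearson lemma gives the bound. ∎

### Proof of Theorem 3

The null laws below give one unit a very large mean and a very small covariance with the others. Given the selection, that unit lies close to a boundary, where it is hidden among many others.

Choose $r$ with $\sqrt{NB}/r\to0$ and $r\log N/N\to0$. Let $\mathsf P$ be the alternative, and put $z=X-\nu$. Call $s$ *balanced* if all its clusters have at least $\epsilon N$ units.

**Null laws.** Fix a balanced $s$ and a unit $i$ in its first cluster $\mathcal C_1$. Let $b_s(x)$ be the midpoint of the averages of $x$ over $\mathcal C_1$ and $\mathcal C_2$. The linear form $b_s(x)-x_i$ has norm $1+O(1/N)$. Let $e'x$ be this form scaled so that $\|e\|=1$. Then $\|\Pi_se\|^2=O(1/N)$ and $e'\nu=O(1)$. Define
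$$e^\circ=\frac{(I-\Pi_s)e}{\|(I-\Pi_s)e\|^2},\qquad v=e^\circ-e+\frac{(I-ee')\nu}r.$$
We have $e'v=0$ and $\|v\|\le C\sqrt N/r$.

Let $\mathsf Q_{s,i}$ have mean $-re^\circ$ and covariance matrix $(I+ve')(I+ve')'$. It satisfies $\mathcal H_0(s)$. Under this law, $t=e'X$ is $\mathcal N(-r,1)$. Given $t$, the vector $(I-ee')X$ is Gaussian with mean $(I-ee')\nu+tv$ and covariance $I-ee'$.

Consequently $d\mathsf Q_{s,i}/d\mathsf P$ is a constant times $\mathcal L_{s,i}\mathcal M_{s,i}$, where
$$\mathcal L_{s,i}=\exp\{-t(r+e'\nu-v'z)-t^2\|v\|^2/2\}$$
and $\mathcal M_{s,i}$ is the likelihood ratio of $\Lambda$. The Kullback–Leibler divergence for $\Lambda$ is $B\|v\|^2/2$. Hence, uniformly in $(s,i)$,
$$\mathbb E_{\mathsf P}|\mathcal M_{s,i}-1|\le\sqrt B\,\|v\|\to0.\tag{S.11}$$

**Summing over units.** Let $G_N=N^{-1}\sum_i\Phi(\cdot-\nu_i)$, with density $g_N$. Put
$$g_s=g_N\{G_N^{-1}(|\mathcal C_1|/N)\}.$$
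For balanced $s$, this quantile is bounded and $g_s\ge c$.

Suppose that $s$ is a balanced candidate for the observed $(X,U)$. The fixed point property and the labeling give $\mathcal C_1=\{i:X_i\le b_s(X)\}$ almost surely, so $t\ge0$. On $\{\|z\|\le2\sqrt N\}$ we have $|v'z|+t\|v\|^2=o(r)$. On this event, therefore,
$$\mathcal L_{s,i}=\exp[-r\{1+o(1)\}\{b_s(X)-X_i\}]\le1,$$
uniformly in $(s,i)$.

Bernstein's inequality and $r\log N/N\to0$ show that, with probability at least $1-N^{-2}$,
$$\frac{r'}N\sum_{i:X_i\le y}e^{-r'(y-X_i)}=g_N(y)+o(1),\qquad\frac1N\sum_i\mathbf 1\{X_i\le y\}=G_N(y)+o(1),$$
uniformly over bounded $y$ and $r'\in[r/2,2r]$. Indeed, the terms of the first sum are $O(r/N)$, its variance is $O(r/N)$, and its bias is $O(1/r)$. Monotonicity of the indicators extends the bounds from a polynomial grid.

The second relation gives $b_s(X)=G_N^{-1}(|\mathcal C_1|/N)+o(1)$. The first then gives
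$$w_s:=\frac r{Ng_s}\sum_{i\in\mathcal C_1}\mathcal L_{s,i}=1+o(1).$$

The exceptional events contribute $o(1)$ in expectation. On $\{\|z\|\le2\sqrt N\}$ we always have $w_s\le CN$. On its complement, $\mathcal L_{s,i}\le\exp(2\|v\|\|z\|^2)$, and
$$\mathbb E[e^{o(1)\|z\|^2}\mathbf 1\{\|z\|>2\sqrt N\}]\le e^{-cN}.$$
Hence the sum of $|w_s-1|$ over the balanced candidates tends to zero in $L^1$.

**Conclusion.** Take $W_s=r(Ng_s)^{-1}\sum_{i\in\mathcal C_1}\mathcal L_{s,i}\mathcal M_{s,i}$ for balanced $s$, and $W_s=0$ otherwise. The candidates and the $\mathcal L_{s,i}$ are independent of $\Lambda$, and $\hat s$ is balanced with probability tending to one. By (S.11), $\mathbb E_{\mathsf P}|W-1|\to0$. The theorem follows from (S.10). ∎

### Proof of Theorem 4

Make the reduction of Step 1 in the proof of Lemma 1. It changes $\widehat\Xi$ and $\hat\sigma$ negligibly, outside an event of negligible probability. By G1,
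$$\|D_{b,i}\|\lesssim T^{-1/2},\qquad\sum_b\|\mathbb ED_{b,i}\|^2\lesssim1/T.$$
For $|b-b'|\le1$,
$$\operatorname{Cov}(D_b,D_{b'})=\tfrac12\{\operatorname{Cov}(\xi_b,\xi_{b'})+\operatorname{Cov}(\xi_{b+3},\xi_{b'+3})\}.$$
Summing these covariances recovers $\Xi$, apart from a bounded number of terms at the ends of the sample. Hence $\|\mathbb E\widehat\Xi_{ij}-\Xi_{ij}\|\lesssim1/T$.

The summands of $\widehat\Xi_{ij}$ are $\lesssim1/T$ and split into a bounded number of independent subsequences. Hoeffding's inequality gives
$$\max_{i,j}\|\widehat\Xi_{ij}-\Xi_{ij}\|\prec T^{-1/2}.$$
This implies (3), and also $\|\widehat\Xi-\Xi\|_F\prec N/\sqrt T$.

Next, $\sum_b\mathbb ED_bD_b'\lesssim\Gamma$. In the other direction, $\Xi\preceq3\sum_b\operatorname{Var}(\xi_b)$ up to a negligible error, and $\operatorname{Var}(\xi_b)\preceq2\mathbb ED_bD_b'$ for all but a bounded number of blocks. Hence
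$$\Xi\lesssim\sum_b\mathbb ED_bD_b'+(N/T)I.$$
Apply (I2) within residue classes modulo 5, with $\varrho\lesssim N/T$ and $t=\ell^2$. Outside an event of negligible probability, $\sum_bD_bD_b'+(N/T)I$ and $\Gamma$ then bound each other up to powers of $\ell$.

Evaluate both matrices at $\mathbf 1_{\mathcal C}$, placed in each of the $P$ coordinates in turn. Uniformly over all sets of units,
$$\sigma(\mathcal C)\prec\hat\sigma(\mathcal C)+N/\sqrt T,\qquad\hat\sigma(\mathcal C)\prec\sigma(\mathcal C)+N/\sqrt T.$$
So $\sigma(\mathcal C)+F$ and $\hat\sigma(\mathcal C)+\|\widehat\Xi\|_F+N/\sqrt T$ bound each other in the sense of $\prec$. Lemma 1 now gives part (a) for $a$ large enough, and part (b) follows. ∎

### Proof of Theorem 5

The vector $X$ has the law of the standardized average of $N^2$ independent $\mathcal N(\nu/N,\Xi)$ vectors. This auxiliary panel satisfies G1–G3 with $\gamma=1$ and a larger constant. It has $n=N^3$ and $F=\|\Xi\|_F+1\le C\|\Xi\|_F$.

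We verify (3). Given $X$, each real or imaginary entry of $\sum_i(\Lambda_{b,i}\Lambda_{b,i}'-\Xi_{ii})e_\omega(X_i)$ is a centered quadratic form in $\Lambda_b$ whose matrix has norm at most one. Its variance is at most $2\|\Xi\|_F^2$. Then (I3), Minkowski's inequality over $b$ and the grid argument give the second bound in (3). The first follows in the same way. By Lemma 1,
$$|\mathcal C|\sqrt T\{\tilde\theta(\mathcal C)-\theta(\mathcal C)\}\prec\sigma(\mathcal C)+\|\Xi\|_F.$$

Given $(X,U)$, there are at most $\bar K^2$ candidate clusters. For each, $\hat\sigma(\mathcal C)^2$ is a Gaussian quadratic form with mean $\sigma(\mathcal C)^2$ and $L^2$ norm at most $\sqrt3\,\sigma(\mathcal C)^2$. The form $\Lambda_1'\Lambda_2$ has $L^2$ norm $\|\Xi\|_F$.

By (I3), with probability $1-O(\ell^{-1/2})$, all candidates satisfy $\hat\sigma(\mathcal C)\ge\sigma(\mathcal C)/\ell$, and $|\Lambda_1'\Lambda_2|\ge\|\Xi\|_F/\ell$. This proves part (a). The moment bound in (I3) proves part (b). ∎

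### Proof of Corollary 6

The first statement is Theorem 2(a).

For the second, note that the Kmeans solution maximizes $\|\Pi_sX\|^2$. Compare it with a refinement of the partition by the sign of the first coordinate. This gives $\|\Pi_{\hat s}X\|^2\ge cN$ with probability tending to one. Some selected cluster then satisfies $\|\sum_{i\in\mathcal C}X_i\|^2\ge cN|\mathcal C|/K$. Since $\|\sum_{i\in\mathcal C}X_i\|\le|\mathcal C|\max_i\|X_i\|$, it follows that
$$\Big\|\sum_{i\in\mathcal C}X_i\Big\|\ge c'N/\sqrt{\log N}$$
with probability tending to one.

Given $X$, the sum $\sum_{i\in\mathcal C}\nu_i$ is Gaussian with mean $\tau(1+\tau)^{-1}\sum_{i\in\mathcal C}X_i$ and covariance at most $NI_P$. Its norm thus exceeds $N^{1/2+\epsilon/2}$ with probability tending to one. Theorem 5 gives coverage and $|\mathcal C|\sqrt T\,\hat r(\mathcal C)\prec\sqrt N$, so the test rejects with probability tending to one. ∎

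### Proof of Proposition 7

Use the laws $\mathsf P$ and $\mathsf Q_s$ from the proof of Theorem 2, now including $H$. The law of $(X,U)$ is the same under all of them. Hence $\mathsf Q=\sum_s\mathsf Q_s(\cdot\cap\{\hat s=s\})$ is a probability measure, and $\mathbb E_{\mathsf Q}\varphi\le\alpha$.

Condition on $(X,U)$ and write $\Pi=\Pi_{\hat s}$. The components of $(H,\Lambda)$ in the kernel of $\Pi$ have the same law under $\mathsf P$ and $\mathsf Q$, and are independent of the other components.

Under $\mathsf Q$, the vectors $\Pi H$ and $\Pi\Lambda_b$ are independent $\mathcal N\{0,(1+\tau)\Pi\}$. Under $\mathsf P$ they are independent, with
$$\Pi\Lambda_b\sim\mathcal N(0,\Pi),\qquad\Pi H\sim\mathcal N\Big\{\frac{\sqrt w\,\tau}{1+\tau}\Pi X,\ \Big(1+\frac{w\tau}{1+\tau}\Big)\Pi\Big\}.$$

Replacing all variance factors by one changes these laws by $O(\tau\sqrt B)=o(1)$ in total variation. Replacing the length of the mean of $\Pi H$ by its probability limit $h\rho\sqrt w$ costs another $o(1)$. The likelihood ratio then depends only on $X'\Pi H/\|\Pi X\|$. This statistic is $\mathcal N(0,1)$ under the modified $\mathsf Q$ and $\mathcal N(h\rho\sqrt w,1)$ under the modified $\mathsf P$. The Neyman–Pearson lemma gives the bound.

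The $t$ test attains it, because its denominator divided by $\|\Pi X\|$ tends to one in probability. Under $\mathcal H_0(\hat s)$ and given $(X,U)$, the variables $X'\Pi H$ and $X'\Pi\Lambda_b$ are i.i.d. centered normal for every $\Xi$. The statistic is therefore exactly $t_B$. ∎

### Proof of Proposition 8

For part (a), draw $\nu\sim\mathcal N(0,\epsilon\Xi^2/\|\Xi\|_F)$ with $\epsilon=\eta/4$. The Kullback–Leibler divergence of the resulting law of the data from its law at $\nu=0$ is at most $\epsilon^2/4$. The total variation distance is thus at most $\epsilon$.

Put $R=3\sqrt{\log N}$. All $X_i$ and $\nu_i$ have variance at most two, so they all lie in $[-R,R]$ with probability tending to one. On that event,
$$\nu'X=\int_{-R}^RS(c)\,dc-R\,S(-R),\qquad\text{so that}\qquad\sup_c|S(c)|\ge\frac{|\nu'X|}{3R}.$$
The Gaussian quadratic form $\nu'X$ has mean $\epsilon\|\Xi\|_F$. By (I3), $|\nu'X|\ge10c_\eta\|\Xi\|_F$ with probability at least $1-\eta/4$, for a suitable $c_\eta>0$.

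Under the mixture, with probability at least $1-\alpha-3\eta/4$ for large $N$, some interval $I(c)$ therefore contains a point of modulus at least $c_\eta\|\Xi\|_F/\sqrt{\log N}$. This event depends only on the data, so it has probability at least $1-\alpha-\eta$ at $\nu=0$. At $\nu=0$, all the intervals also contain zero with probability at least $1-\alpha$. Part (a) follows.

For part (b), add to every $Z_{it}$ a common shock $J_t$, where the $J_t$ are independent Bernoulli variables with success probability $\eta/T$. Both the original and the modified law satisfy G1–G3, and their total variation distance is at most $\eta$. At $c=\min_iX_i$, the target $S(c)$ equals zero under the first law and $\eta N/\sqrt T$ under the second. Under the first law, the interval at this $c$ therefore contains both values with probability at least $1-2\alpha-\eta$. ∎
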